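\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Minimax Convergence Rate of\\ Stationary Sketch-and-Precondition Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
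\maketitle

\begin{abstract}
The $R$ factor of an $l\times n$ Gaussian sketch of a tall matrix $A$ preconditions the system $A^TAx=b$, and the standard iterations then reduce the error by $\sqrt{n/l}$ per step. We ask for the best rate that any oblivious sketch can give, in exact arithmetic and with $n/l\to\gamma\in(0,1)$. We determine this rate exactly for stationary linear iterations with arbitrary memory and arbitrary sketch-dependent matrix coefficients. It is the value of an extremal problem for holomorphic discs in a convex set defined by a Riccati equation. It is below $\sqrt\gamma$ for every $\gamma$, and it tends to an elliptic modulus, $0.9708\ldots$, as $\gamma\to1$. For arbitrary adaptive algorithms that use $o(n^{1/3})$ products with $A^TA$, we prove an explicit lower bound. This bound matches the stationary rate to two terms as $\gamma\to0$, and within a factor of two in the number of steps as $\gamma\to1$. Both lower bounds are worst-case over matrices with $m\gg n^2$ rows and unrestricted condition number.
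\end{abstract}

\section{Introduction}

Tall-and-skinny least squares problems are among the main successes of randomized matrix computation. Their normal equation is
\begin{equation}\label{eq:ne}
A^TAx=b,\qquad A\in\R^{m\times n},\quad b\in\R^n,\quad m\gg n .
\end{equation}
One compresses $A$ to a sketch $A_1=\Omega A$ with $l>n$ rows, computes the $R$ factor $R_1$ of $A_1$, and iterates with the preconditioned matrix $AR_1^{-1}$. This approach is due to Rokhlin and Tygert \cite{RT} and was developed in \cite{AMT,MSM}. Fan, Guo and Lin \cite{FGL} used the same preconditioner for CholeskyQR as well as for \eqref{eq:ne}; see also \cite{GI} and the survey \cite{EKN}. Their XR framework leaves both the sketch and its triangular factorization open to choice. They recommend QR, regard the Gaussian ensemble as the theoretical optimum, and advocate taking $l$ only slightly larger than $n$. This raises a basic question: how much preconditioning can $l$ rows provide?

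The known answer concerns one particular use of the sketch. Let $n/l\to\gamma$. With a Gaussian sketch, the heavy ball method reduces the error by $\sqrt\gamma$ per step \cite{OPA}. Lacotte and Pilanci \cite{LP} proved that this is optimal among first-order methods that apply $(R_1^TR_1)^{-1}$ to the residuals and combine the results with scalars. Lower bounds for unrestricted algorithms are available when there is no sketch \cite{BHSW,DEM}. For the related sketch-and-solve method, Epperly and Webber \cite{EW} identified the optimal embedding and conjectured that no other use of the sketch is better.

In this paper, we let the sketch be arbitrary and let the iteration use it in any way. Two numbers $\rho_\circ(\gamma)\le\rho_*(\gamma)$, defined in Section~\ref{sec:weights}, describe the outcome.
\begin{itemize}
\item \emph{The minimax rate of stationary linear iterations is exactly $\rho_*$.} Every larger rate is attained by a Gaussian sketch with diagonal weights placed between the two triangular solves (Theorem~\ref{thm:upper}). No oblivious sketch and no choice of coefficient matrices attains a smaller rate (Theorem~\ref{thm:stat}).
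\item \emph{No algorithm beats $\rho_\circ$.} This holds for nonlinear, adaptive and randomized algorithms that make $o(n^{1/3})$ products with $A^TA$ (Theorem~\ref{thm:adapt}).
\item We have $\rho_*<\sqrt\gamma$ for every $\gamma$. As $\gamma\to0$, both $\rho_\circ^2$ and $\rho_*^2$ equal $\gamma-\gamma^2/3+O(\gamma^{5/2})$. As $\gamma\to1$,
\[
\rho_\circ\to\frac{\sqrt8}{3}=0.9428\ldots,\qquad \rho_*\to k_*=0.9708\ldots,
\]
where $k_*$ is the elliptic modulus with nome $3-2\sqrt2$ (Theorem~\ref{thm:eval}).
\end{itemize}
All results are in exact arithmetic, with $n\to\infty$ at fixed $\gamma$. The two lower bounds assume $m/n^2\to\infty$ and put no limit on the condition number of $A$. We do not determine the exact rate of nonstationary algorithms; it lies in $[\rho_\circ,\rho_*]$.

Several ideas are borrowed. Reweighting a triangular factor comes from the covariance estimator of James and Stein \cite{JS}, and our hard inputs use the invariance argument behind its minimaxity \cite{Ki}. Wishart posteriors give query lower bounds in \cite{BHSW}. Iterations with scalar coefficients have been designed by conformal mapping and by interpolation \cite{NV,WCJG}. Extremal discs in convex sets are the subject of \cite{Lem}.

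Section~\ref{sec:algs} describes the iterations and defines the two rates. Section~\ref{sec:proof} proves the upper and lower bounds. Section~\ref{sec:eval} evaluates the rates, and Section~\ref{sec:app} gives two applications.

\section{Sketched preconditioners and their iterations}\label{sec:algs}

Throughout, $A$ has full column rank, $x_*$ solves \eqref{eq:ne}, and $n/l\to\gamma\in(0,1)$. An \emph{oblivious sketch} is a random matrix $\Omega\in\R^{l\times m}$ whose law does not depend on $(A,b)$. Positive constants $c,C$ may depend on $\gamma$ and on the rate under discussion, but not on $m$, $n$, $A$ or the step number. ``With high probability'' means with probability tending to one.

\subsection{Existing methods review}

Write $r_k=b-A^TAx_k$. When $\Omega$ has independent $N(0,1/l)$ entries, the heavy ball method of \cite{OPA,LP} is
\[
x_{k+1}=x_k+(1-\gamma)^2(R_1^TR_1)^{-1}r_k+\gamma(x_k-x_{k-1}),\qquad x_0=x_{-1}=0 .
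\]
It belongs to the following class. So does every linear recurrence with constant coefficients that starts from zero and is driven by the residuals, whichever factorizations of the sketch it uses.

\begin{definition}\label{def:stat}
A \emph{stationary scheme} consists of an oblivious sketch and matrices $B_1,B_2,\ldots\in\R^{n\times n}$ that are measurable, possibly randomized, functions of $(\Omega,\Omega A)$. Its iterates are
\[
x_k=\sum_{p=1}^kB_p\,r_{k-p}.
\]
The scheme \emph{has rate $\rho$} if, for all large $n$ and every $A$, with probability at least $1/2$,
\begin{equation}\label{eq:rate}
\|A(x_k-x_*)\|\le C\rho^k\|Ax_*\|\qquad\text{for all $k\ge0$ and all $b$}.
\end{equation}
\end{definition}

\subsection{Reweighted $R$-based iteration}

The rows of $R_1$ are not equally reliable. Row $i$ is computed after $i-1$ of the $l$ dimensions of the sketch have been used up. Algorithm~\ref{alg} therefore gives each row its own coefficients. It is the stationary scheme with $B_p=R_1^{-1}D_pR_1^{-T}$, where the $D_p$ are diagonal and do not depend on $A$.

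\begin{algorithm}[htbp]
\caption{Reweighted $R$-based iteration for $A^TAx=b$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\Omega\in\R^{l\times m}$ with independent $N(0,1/l)$ entries.
\STATE Compute the $R$ factor $R_1$ of $\Omega A$, and set $x_0=0$.
\FOR{$k=1,2,\ldots$}
\STATE $\hat r_{k-1}=R_1^{-T}(b-A^TAx_{k-1})$.
\STATE $x_k=R_1^{-1}\sum_{p=1}^kD_p\hat r_{k-p}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Strategies of choosing weights}\label{sec:weights}

Let $\cV$ be the set of complex functions $v\in L^\infty[0,\gamma]$ for which the solution of
\begin{equation}\label{eq:ric}
\pi'=|v-\pi|^2+\pi^2,\qquad\pi(0)=0,
\end{equation}
exists on $[0,\gamma]$ and satisfies $\pi(\gamma)<1/(1-\gamma)$. For $\rho\in(0,1)$, a \emph{$\rho$-disc} is a holomorphic map $z\mapsto v_z$ from the unit disc into $\cV$ such that
\[
v_0(t)=\frac1{1-t},\qquad v_\rho(t)=0 .
\]
Put $L=\log\frac1{1-\gamma}$. The two rates are defined by
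\begin{equation}\label{eq:rates}
\rho_*=\inf\{\rho:\text{a $\rho$-disc exists}\},\qquad
\int_0^1\frac{ds}{\rho_\circ^{-2}-3s+2s^2}=L,\quad 0<\rho_\circ<\frac{\sqrt8}3 .
\end{equation}
The right side of \eqref{eq:ric} is jointly convex in $(v,\pi)$, so $\cV$ is convex by the comparison principle. Finding a $\rho$-disc is thus a convex feasibility problem. Averaging a disc with its reflection, we may assume $v_{\bar z}=\overline{v_z}$.

\paragraph{General Weights}
A $\rho$-disc gives weights as follows. Put $t_i=i\gamma/n$ and $\nu_i=l+n+1-2i$. For $1\le j\le\nu_1$, let $i(j)$ be the largest $i\le n$ with $j\le\nu_i$. With $\phi(t)=\exp\int_0^tv_{\rho\zeta}$, define the functions of $\zeta$
\begin{equation}\label{eq:gfh}
g_i=l\bigl(\phi(t_i)-\phi(t_{i-1})\bigr),\qquad f_j=\frac1{\phi(t_{i(j)})},\qquad
\tilde h_i=\frac1{g_i}-\frac1l\sum_{j\le\nu_i}f_j .
\end{equation}
The weights are the real Taylor coefficients in
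\begin{equation}\label{eq:D}
\sum_{p\ge1}D_p\zeta^p=\diag\bigl(\tilde h_i(\zeta)-\tilde h_i(0)\bigr).
\end{equation}

\paragraph{Power Weights}
An explicit choice is $v_z(t)=\alpha(z)/(1-t)$, for which
\[
\tilde h_i=\frac{1-\alpha}{1+\alpha}\left(\frac{(1-t_i)^{1+\alpha}}{\alpha}+(1-\gamma)^{1+\alpha}\right)+o(1).
\]
Here $\alpha$ maps the unit disc conformally onto the ellipse with foci $0,1$ and minor semiaxis $1/2$, with $\alpha(0)=1$ and $\alpha(k_*)=0$. Section~\ref{sec:eval} shows that this is a $k_*$-disc for every $\gamma$, and that it is optimal as $\gamma\to1$.

\subsection{Complexity analysis}

Like the heavy ball method, Algorithm~\ref{alg} needs one product with $A^TA$ and two triangular solves per step. Step $k$ uses $O(kn)$ additional operations and storage. The weights can be computed in advance.

\section{Theoretical analysis}\label{sec:proof}

We use standard facts on Gaussian matrices, Gaussian concentration and the Hanson--Wright inequality \cite{Ve}, and the Gaussian logarithmic Sobolev inequality \cite{BLM}. Put
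\[
H=R_1^{-T}A^TAR_1^{-1},\qquad W=H^{-1},\qquad\hat b=R_1^{-T}b .
\]
For any $x$, the vector $\hat r=\hat b-HR_1x$ satisfies
\begin{equation}\label{eq:err}
\|A(x-x_*)\|^2=\hat r^TW\hat r,\qquad\|Ax_*\|^2=\hat b^TW\hat b .
\end{equation}
For a stationary scheme let $h(\zeta)=\sum_pR_1B_pR_1^T\zeta^p$. Its recurrence gives the identity of formal power series
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\hat r_k\zeta^k=\frac1{1-\zeta}\bigl(W+h(\zeta)\bigr)^{-1}W\hat b .
\end{equation}

\subsection{A staircase model}

The matrix $W$ has the eigenvalues of a Wishart matrix, but its law is not rotation invariant. This is what the weights exploit.

\begin{proposition}\label{prop:stair}
For the Gaussian sketch and every $A$, the matrix $W$ has the law of $GG^T$, where $G\in\R^{n\times\nu_1}$ has independent entries $G_{ij}\sim N(0,1/l)$ for $j\le\nu_i$ and $G_{ij}=0$ otherwise.
\end{proposition}

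\begin{proof}
Let $A=QR$, and let $T$ be the $R$ factor of the Gaussian matrix $\Omega Q$. Then $R_1=TR$ and $W=TT^T$. The entries of $\sqrt l\,T$ are independent, standard normal above the diagonal, and $\chi_{l-i+1}$ at position $(i,i)$.

Now orthogonalize the rows of $G$ from the last to the first. Row $i$ is Gaussian in $\R^{\nu_i}$, and this space contains the $n-i$ later rows. Its coefficients along their orthonormal basis are independent Gaussians. Its remainder has $\nu_i-(n-i)=l-i+1$ degrees of freedom. The triangular factor of $G$ therefore has the law of $T$.
\end{proof}

We treat row indices $i$ and column indices $j$ as disjoint sets, and write $\alpha,\beta$ for indices of either kind. Define
\[
X=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad S_{\alpha\beta}=\E X_{\alpha\beta}^2,\qquad
\cL_h=\begin{pmatrix}h&G\\G^T&-I\end{pmatrix},\qquad\cL=\cL_0 .
\]
Writing $H_h=(W+h)^{-1}$, we have
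\begin{equation}\label{eq:Linv}
\cL_h^{-1}=\begin{pmatrix}H_h&H_hG\\G^TH_h&G^TH_hG-I\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:diag}
We have $\E\tr H=O(n)$. With probability $1-O(e^{-cn})$, the norms of $G$, $H$ and $\cL^{-1}$ are at most $C$. There is $c_0>0$ such that, for every deterministic complex $h$ with $\|h\|\le c_0$, with high probability and uniformly in $j$,
\begin{equation}\label{eq:col}
-\frac1{(\cL_h^{-1})_{jj}}=1+\frac1l\sum_{i\le i(j)}(\cL_h^{-1})_{ii}+o(1).
\end{equation}
With high probability and uniformly in $i$ and $j$,
\begin{equation}\label{eq:diag}
(\cL^{-1})_{ii}=(1-t_i)^{-2}+o(1),\qquad(\cL^{-1})_{jj}=-(1-t_{i(j)})+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $T$ has the singular values of an $l\times n$ Gaussian matrix.

Let $G_j$ be column $j$ of $G$. Deleting it lowers some of the degrees of freedom in Proposition~\ref{prop:stair} by one. Hence $W_j=W-G_jG_j^T\succeq2c_0I$ with probability $1-O(e^{-cn})$. The left side of \eqref{eq:col} equals $1+G_j^T(W_j+h)^{-1}G_j$. The Hanson--Wright inequality gives \eqref{eq:col}, since $(W_j+h)^{-1}-H_h$ has rank at most one and bounded norm.

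Finally, $H_{ii}=\|T^{-1}e_i\|^2$ has the law of $(1+\chi^2_{i-1}/\chi^2_{l-i+2})\,l/\chi^2_{l-i+1}$. This gives the first part of \eqref{eq:diag}, and \eqref{eq:col} gives the second.
\end{proof}

We next connect this model with $\cV$. Let $\mu=2\,dt+(1-\gamma)\delta_\gamma$ on $[0,\gamma]$; it is the limit of $\frac1l\sum_j\delta_{t_{i(j)}}$. For $v\in L^\infty$ and $\phi=\exp\int_0^tv$, define $\cK_v:L^2(dt)\to L^2(\mu)$ by
\[
(\cK_vw)(s)=\frac1{\phi(s)}\int_0^s\phi'(t)w(t)\,dt .
\]
Let $M=\diag(g_i,-f_j)$ be bounded, and view $(g_i)$ as a step function on the grid $(t_i)$. Suppose that $\max_j|f_j-1/\phi(t_{i(j)})|\to0$. The norm of $|M|S|M|$ equals the norm of the matrix $(f_jg_i\mathbf1_{i\le i(j)}/l)$, which discretizes $\cK_v$. Weak and Hilbert--Schmidt convergence of the kernels give, respectively,
\begin{equation}\label{eq:limit}
\begin{aligned}
\liminf\bigl\||M|S|M|\bigr\|&\ge\|\cK_v\|&&\text{if $(g_i)\to\phi'$ weakly in $L^2$},\\
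\lim\bigl\||M|S|M|\bigr\|&=\|\cK_v\|&&\text{if $(g_i)\to\phi'$ in $L^2$}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:ric}
We have $\cV=\{v:\|\cK_v\|<1\}$ and $\rho_\circ=\|\cK_{1/(1-t)}\|$.
\end{lemma}

\begin{proof}
The case $v=0$ is trivial, so let $\lambda=\|\cK_v\|^{-2}$. On $L^2(|\phi'|^2dt)$, the operator
\[
Z\mapsto\int_{[t,\gamma]}|\phi(s)|^{-2}\Bigl(\int_0^s|\phi'|^2Z\Bigr)d\mu(s)
\]
has a positive symmetric kernel and norm $1/\lambda$. Let $Z>0$ be its top eigenfunction, and put $F=\lambda\int_0^t|\phi'|^2Z$. Then $Z'=-2F/|\phi|^2$, and $Z=(1-\gamma)F/|\phi|^2$ at $t=\gamma$. Thus $\pi=F/(|\phi|^2Z)$ satisfies
\[
\pi'=\lambda|v|^2-2\pi\re v+2\pi^2,\qquad\pi(0)=0,\qquad\pi(\gamma)=\frac1{1-\gamma}.
\]
Equation \eqref{eq:ric} is the same equation with $1$ in place of $\lambda$. By comparison, $v\in\cV$ if and only if $\lambda>1$.

For $v=1/(1-t)$, put $s=(1-t)\pi$ and $\tau=\log\frac1{1-t}$. Then $ds/d\tau=\lambda-3s+2s^2$, and $s$ runs from $0$ to $1$ in time $L$. This is \eqref{eq:rates}.
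\end{proof}

\subsection{Stationary schemes}

The upper bound uses the following result of \cite{BBvH}. Let $\ell_1,\ell_2,\ldots$ be the creation operators on the full Fock space, so that $\ell_e^*\ell_{e'}=\delta_{ee'}I$.

\begin{proposition}[Bandeira, Boedihardjo and van Handel]\label{prop:free}
Let $Y=Y_0+\sum_e\xi_eY_e$, where the coefficients are Hermitian $d\times d$ matrices and the $\xi_e$ are independent standard normal. Let $Y_{\rm free}=Y_0\otimes I+\sum_eY_e\otimes(\ell_e+\ell_e^*)$. Put $\sigma^2=\|\sum_eY_e^2\|$, and let $\eta^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-s^2}$, every eigenvalue of $Y$ lies within
\[
C\bigl(\sqrt{\sigma\eta}\,(\log d)^{3/4}+\eta s\bigr)
\]
of the spectrum of $Y_{\rm free}$, where $C$ is universal.
\end{proposition}

\begin{theorem}[Gaussian Ensemble Case]\label{thm:upper}
Let $\rho>\rho_*$, and take the weights \eqref{eq:D} from a $\rho_1$-disc with $\rho_1<\rho$. Then Algorithm~\ref{alg} satisfies \eqref{eq:rate} with probability tending to one, uniformly in $m$ and $A$.
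\end{theorem}

\begin{proof}
Let $|\zeta|\le1/\rho$, and let $M=\diag(g_i,-f_j)$ be given by \eqref{eq:gfh} for the $\rho_1$-disc. The point $\rho_1\zeta$ stays in a compact subset of the unit disc. Hence $M$ is holomorphic, and it is bounded and Lipschitz uniformly in $n$. By \eqref{eq:limit} and Lemma~\ref{lem:ric}, there is $\theta<1$ such that $\||M|S|M|\|\le\theta$ for each $\zeta$ and all large $n$. The entries of $S$ are at most $1/l$, so
\begin{equation}\label{eq:decay}
\|(S|M|^2)^k\mathbf1\|_\infty=\bigl\|S|M|(|M|S|M|)^{k-1}|M|\mathbf1\bigr\|_\infty\le C\theta^k .
\end{equation}
Write $g=\diag(g_i)$ and $f=\diag(f_j)$. Since $1/f_j=1+\frac1l\sum_{i\le i(j)}g_i$, we have
\[
Z:=I+MX+M\,\E[XMX]=\begin{pmatrix}g\tilde h&gG\\-fG^T&f\end{pmatrix}.
\]

Write $X=\sum_e\xi_eX_e$ and $\Lambda=\sum_eX_e\otimes\ell_e$. Then $\Lambda^*M\Lambda=\E[XMX]$, so the free model of $Z$ factors:
\[
Z_{\rm free}=(I+M\Lambda^*)(I+M\Lambda).
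\]
The same identity gives $\|(M\Lambda)^k\|^2=\|(S|M|^2)^k\mathbf1\|_\infty$, and likewise for $\overline M$. By \eqref{eq:decay}, the Neumann series of both factors converge, and $\|Z_{\rm free}^{-1}\|\le C$.

Apply Proposition~\ref{prop:free} to the Hermitian dilation of $Z$, for which $\sigma=O(1)$ and $\eta=O(n^{-1/2})$. Using a finite net in $\zeta$, we obtain $\|Z^{-1}\|\le C$ on the whole disc with high probability. The Schur complement of the lower block of $Z$ is $gW+g\tilde h$, so this matrix has a bounded inverse too.

At $\zeta=0$ we have $\phi=1/(1-t)$. Therefore, uniformly in $i$,
\[
\tilde h_i(0)=(1-t_i)^2-\int_{[t_i,\gamma]}(1-s)\,d\mu(s)+o(1)=o(1).
\]
Thus $gW+gh$ also has a bounded inverse, where $h=\tilde h-\tilde h(0)$. Note that $gh$ is holomorphic and that $g=0$ at $\zeta=1$. It follows that
\[
\frac{(W+h)^{-1}}{1-\zeta}=(gW+gh)^{-1}\frac{g}{1-\zeta}
\]
is holomorphic and bounded on $|\zeta|\le1/\rho$. Cauchy's estimate in \eqref{eq:gen} gives $\|\hat r_k\|\le C\rho^k\|\hat b\|$ for all $k$ and $\hat b$. Now use \eqref{eq:err}.
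\end{proof}

For the lower bounds, we construct inputs on which any sketch leaves $W$ unknown.

\begin{proposition}\label{prop:hard}
Suppose $m/n^2\to\infty$. There is a distribution of inputs $(A,b)$ with the following property. For every oblivious sketch, one can define an invertible upper triangular $R_1$ such that, after a change of $o(1)$ in total variation:
\begin{enumerate}
\item $W=R_1(A^TA)^{-1}R_1^T$ is independent of $(\Omega,\Omega A,b,R_1)$;
\item $W$ has the law in Proposition~\ref{prop:stair}, with $l+1$ in place of $l$;
\item the direction of $\hat b=R_1^{-T}b$ is uniformly distributed.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $A=QR$ and $b=R^T\xi$. Here $Q$ is a Haar matrix with orthonormal columns, $\xi$ is standard Gaussian, and $R$ is an independent upper triangular matrix chosen below.

Given $\Omega$, the sketch is a function of $PQR$ for some $l\times m$ matrix $P$ with orthonormal rows. The matrix $PQ$ is distributed as a corner of a Haar orthogonal matrix. A corner with both sides $o(\sqrt m)$, multiplied by $\sqrt m$, is within $o(1)$ in total variation of a standard Gaussian matrix \cite{Ji}. Replace it by such a matrix, append the row $\xi^T$, and write the QR decomposition of the result as $\sqrt{l+1}\,UT$. Then $U$ is Haar and independent of $T$. Put $R_1=TR$. The data $(\Omega A,b)$ are functions of $(\Omega,U,R_1)$, we have $W=TT^T$, and $\hat b$ is proportional to the last row of $U$.

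The group of upper triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's property \cite{Pa}, for every compact subset and every $\varepsilon>0$ there is a probability measure that each left translation from the subset moves by at most $\varepsilon$ in total variation. Take $\varepsilon=1/n$ and a subset that contains $T$ with probability $1-1/n$, and draw $R$ from the resulting measure. Then $(T,TR)$ is within $2/n$ of the independent pair $(T,R)$.
\end{proof}

Since $n/(l+1)\to\gamma$, we write $l$ for $l+1$ when using this proposition.

\begin{theorem}[Stationary Case]\label{thm:stat}
Suppose $m/n^2\to\infty$. If a stationary scheme has rate $\rho$, then $\rho\ge\rho_*$.
\end{theorem}

\begin{proof}
We may assume $0<\rho<1$. We extract a $\rho$-disc from the scheme.

Use the inputs of Proposition~\ref{prop:hard}. The series $h(\zeta)$ is then independent of $W=GG^T$. We may fix a realization of $h$ for which the following event $\mathcal E$ has probability at least $1/3$: both \eqref{eq:rate} and the norm bounds of Lemma~\ref{lem:diag} hold.

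On $\mathcal E$, equations \eqref{eq:err}, \eqref{eq:gen} and \eqref{eq:Linv} show that $\cR(\zeta)=\cL_{h(\zeta)}^{-1}$ is holomorphic for $|\zeta|<1/\rho$. It is bounded on compact sets uniformly in $n$, and its upper left block vanishes at $\zeta=1$. In particular, the deterministic series $h$ is meromorphic in this disc, and $\|h\|\le c_0$ in a fixed neighborhood of $0$. Choose a countable dense subset of the disc that avoids the poles of $h$ for all $n$, and fix $\zeta$ in it.

Let $p_\alpha$ be the squared norm of row $\alpha$ of $\cR$. We claim that, on $\mathcal E$ and outside an event of vanishing probability,
\begin{equation}\label{eq:ward}
p_\alpha\ge|\cR_{\alpha\alpha}|^2\bigl(1+(Sp)_\alpha\bigr)-o(1)\qquad\text{for all }\alpha .
\end{equation}
This is trivial if $|\cR_{\alpha\alpha}|<n^{-1/10}$. Otherwise, deleting row and column $\alpha$ from $\cL_h$ leaves a matrix whose inverse, padded with zeros, is
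\[
\cR^{(\alpha)}=\cR-\cR e_\alpha e_\alpha^T\cR/\cR_{\alpha\alpha}.
\]
It is independent of row $\alpha$ of $X$, and $\|\cR^{(\alpha)}-\cR\|_F\le Cn^{1/10}$. If $w$ is row $\alpha$ of $\cL_h$, then
\[
p_\alpha=|\cR_{\alpha\alpha}|^2\bigl(1+\|w\cR^{(\alpha)}\|^2\bigr).
\]
Given $\cR^{(\alpha)}$ of norm at most $Cn^{1/10}$, the quantity $\|w\cR^{(\alpha)}\|$ has Gaussian concentration at scale $n^{-2/5}$. Whatever the deterministic part of $w$ is, its mean square is at least $\sum_\beta S_{\alpha\beta}\|e_\beta^T\cR^{(\alpha)}\|^2$. This sum equals $(Sp)_\alpha+o(1)$, and a union bound proves \eqref{eq:ward}.

Let $M$ be the diagonal part of $\cR$ and $q=\mathbf1+Sp$. Then $\mathbf1\le q\le C\mathbf1$, and \eqref{eq:ward} gives $S|M|^2q\le q-\frac12\mathbf1$. The spectral radius of the nonnegative matrix $S|M|^2$ equals $\||M|S|M|\|$. Hence
\begin{equation}\label{eq:margin}
\bigl\||M|S|M|\bigr\|\le1-\frac1{2C},
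\end{equation}
where $C$ is uniform for $\zeta$ in compact sets.

By a diagonal argument, we can choose one $G\in\mathcal E$ for each $n$ so that \eqref{eq:diag} holds, \eqref{eq:margin} eventually holds at each point of the dense set, and \eqref{eq:col} holds at those points that are near $0$. Along a subsequence, the step functions $(\cR_{ii}(\zeta))_i$ converge weakly to some $g_\zeta\in L^\infty$ that is holomorphic in $\zeta$. Put $\phi_\zeta=1+\int_0^tg_\zeta$.

The holomorphic functions $1+\cR_{jj}\bigl(1+\frac1l\sum_{i\le i(j)}\cR_{ii}\bigr)$ are locally bounded. By \eqref{eq:col} and Vitali's theorem, they tend to zero throughout the disc, uniformly in $j$. Therefore $\phi_\zeta$ is bounded away from zero, and $\max_j|\cR_{jj}+1/\phi_\zeta(t_{i(j)})|\to0$.

By \eqref{eq:limit}, \eqref{eq:margin}, Lemma~\ref{lem:ric} and continuity, $g_\zeta/\phi_\zeta\in\cV$ for all $|\zeta|<1/\rho$. This function equals $1/(1-t)$ at $\zeta=0$ by \eqref{eq:diag}, and it vanishes at $\zeta=1$. It is a $\rho$-disc in the variable $z=\rho\zeta$.
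\end{proof}

\subsection{Arbitrary algorithms}

An \emph{adaptive algorithm} receives $b$, an oblivious sketch $\Omega$, and $\Omega A$. It obtains $N$ products $A^TAx$ with single vectors $x$ of its choice, and then returns a vector $\tilde x$. Its choices are arbitrary measurable functions of what it has seen and of its own randomness.

\begin{theorem}[Adaptive Case]\label{thm:adapt}
For every $0<\rho<\rho_\circ$ there is $c>0$ with the following property. Suppose $m/n^2\to\infty$ and $N=o(n^{1/3})$. For every adaptive algorithm there are inputs $(A,b)$ on which, with probability tending to one,
\[
\|A(\tilde x-x_*)\|\ge c\rho^N\|Ax_*\| .
\]
\end{theorem}

\begin{proof}
By averaging, it suffices to treat the inputs of Proposition~\ref{prop:hard}. Condition on $(\Omega,\Omega A,b,R_1)$ and on the randomness of the algorithm. Regard the output as query $N+1$. If $x_k$ is query $k$, put $\hat x_k=R_1x_k$, and pad $\hat x_k$ and $\hat b$ with zeros on the column indices. The answer is determined by the upper part $H\hat x_k$ of
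\[
z_k=\cL^{-1}\hat x_k .
\]

\emph{Step 1: blocks.} Fix a large $K$. Split the rows into $K$ consecutive blocks of nearly equal size, and do the same for the columns. Block $a$ has size $d_a$ and coordinate projector $P_a$. Write $a\sim a'$ if one is a row block, the other is a column block, and their rectangle lies entirely in the staircase. Call a block \emph{active} if it has a neighbor. For large $K$, every row block is adjacent to the first column block, so the active blocks form a connected graph.

For a unit vector $e$, the function $e^T\cL^{-1}e$ is Lipschitz in $G$ on the event $\|\cL^{-1}\|\le C$. By Gaussian concentration and a net, $P_a\cL^{-1}P_a$ is with high probability within $O(K^{-1/2})$ of its mean on that event. This mean is diagonal, by symmetry under sign changes of rows and columns. Together with \eqref{eq:diag}, this shows that with high probability
\begin{equation}\label{eq:good}
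\|\cL^{-1}\|\le C,\qquad\|P_a\cL^{-1}P_a\mp m_aP_a\|\le CK^{-1/2}\quad\text{for all }a .
\end{equation}
Here $m_a\ge1-\gamma$ is the modulus of the limit in \eqref{eq:diag} at some index of block $a$, and $C$ does not depend on $K$.

On the active blocks define
\[
\mathcal A_{aa'}=m_am_{a'}\sqrt{d_ad_{a'}}\;\mathbf1_{a\sim a'}/l .
\]
This is another discretization of $\cK_{1/(1-t)}$. By Lemma~\ref{lem:ric}, $\|\mathcal A\|\to\rho_\circ$ as $n\to\infty$ and then $K\to\infty$.

\emph{Step 2: the unexplored part.} Let $V_a^k$ be the span of $P_az_1,\ldots,P_az_k$, and let $U_a^k$ be its orthogonal complement within block $a$. Let $\cT_k$ be the space of matrices $\bigoplus U_a^k\otimes U_{a'}^k$, summed over row blocks $a$ and their neighbors $a'$. Let $\cF_k$ be generated by $z_1,\ldots,z_k$ and the component of $G$ orthogonal to $\cT_k$. Let $\mathsf g_k$ be the law that keeps this component fixed and makes the component in $\cT_k$ an isotropic Gaussian of variance $1/l$.

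Consider query $k$ and an active block $a$. Put
\[
p_a=\dist(P_az_k,V_a^{k-1})^2 .
\]
Let the columns of $E$ be an orthonormal basis of the vectors in $U_a^{k-1}$ that are orthogonal to $\hat b$ and $\hat x_k$. Let $\Pi$ be the projector onto $\bigoplus_{a'\sim a}U_{a'}^{k-1}$. Let $z^0$ solve the system $\cL z=\hat x_k$ compressed to the orthogonal complement of the range of $E$.

That compression and $E^T\cL^{-1}E$ are almost surely invertible. Indeed, $G$ keeps full row rank when a column block of size at most $l-n$ is deleted. With $y=E^T\cL z^0$ we have $\cL z^0=\hat x_k+Ey$, so
\begin{equation}\label{eq:cavity}
z_k=z^0-\cL^{-1}Ey,\qquad E^Tz_k=-(E^T\cL^{-1}E)\,y .
\end{equation}
Under $\mathsf g_{k-1}$, the Gaussian block $E^T\cL\Pi$ is independent of $z^0$. Thus, given $z^0$, the vector $y$ is Gaussian with covariance $\|\Pi z^0\|^2I/l$.

\emph{Step 3: the conditional law.} We claim that, given $\cF_k$, the matrix $G$ has density proportional to $(\det W)^{k'}$ with respect to $\mathsf g_k$, for some $k'\le k$. This is true for $k=0$. Assume it for $k-1$ and condition on $\cF_{k-1}$.

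Each $p_a$ is a rational function of the unexplored component. It is therefore either identically zero or almost surely positive. If $p_a\equiv0$, then \eqref{eq:cavity} gives $y=0$ almost surely. Hence $\Pi z^0=0$ and $z_k=z^0$, so $p_{a'}\equiv0$ for all $a'\sim a$. By connectivity, there are only two cases.

In the first case, $p_a$ vanishes for all active blocks. Then $\cT_k=\cT_{k-1}$, and the derivative of $z_k$ along this space is zero. The answer was already known, and the law does not change.

In the second case, all these $p_a$ are almost surely positive. Replace $z_k$ by $z=\cL^{-1}(\hat x_k+\eta\xi)$, where $\xi$ is an independent standard Gaussian vector. With respect to $\mathsf g_{k-1}$ and Lebesgue measure, the joint density of $(G,z)$ is proportional to
\[
(\det W)^{k'+1}\exp\bigl(-\|\cL z-\hat x_k\|^2/2\eta^2\bigr),
\]
because $|\det\cL|=\det W$. The vector $\cL z$ does not depend on the component of $G$ in $\cT_k(z)$. So the claim holds for $z$, with exponent $k'+1$.

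To pass to the limit, let $G'$ be $G$ with its component in $\cT_k(z)$ replaced by a fresh Gaussian. The claim is equivalent to the invariance of
\[
\E\bigl[\Phi(G,G',z)\det(G'G'^T)^{k'+1}\bigr]
\]
under exchange of the first two arguments of $\Phi$, for all continuous compactly supported $\Phi$. The space $\cT_k(z)$ is continuous in $z$ wherever all the $p_a$ are positive. The invariance therefore survives the limit $\eta\to0$, which proves the claim.

The gradient of $\log\det W$ with respect to $G$ is $2HG$, and its squared Frobenius norm is $4\tr H$. By the logarithmic Sobolev inequality, the conditional law of $G$ has expected relative entropy at most $2k^2\E\tr H/l=O(k^2)$ with respect to $\mathsf g_k$. The entropy inequality then gives the following transfer rule:
\begin{equation}\label{eq:transfer}
\text{an event of $\mathsf g_k$-probability at most $e^{-cn}$ has probability $O((k^2+1)/n)$.}
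\end{equation}

\emph{Step 4: one query.} Fix $\varepsilon>0$. The vector $y$ has dimension $d_a-o(n)$. Except with $\mathsf g_{k-1}$-probability $e^{-cn}$, it satisfies
\[
\|y\|^2\ge(1-\varepsilon)\frac{d_a}l\|\Pi z^0\|^2 .
\]
By \eqref{eq:transfer} and $N^3=o(n)$, this holds with high probability for all active $a$ and all $k\le N+1$. From \eqref{eq:good} and \eqref{eq:cavity},
\[
\|\Pi z_k\|\le\|\Pi z^0\|+C\|y\|,\qquad\|E^Tz_k\|\ge(m_a-CK^{-1/2})\|y\| .
\]
Since $d_a/l=O(1/K)$, for large $K$ we obtain
\begin{equation}\label{eq:innov}
\|E^Tz_k\|^2\ge(1-2\varepsilon)\,m_a^2\,\frac{d_a}l\sum_{a'\sim a}p_{a'} .
\end{equation}

\emph{Step 5: a potential.} For a row block put $\delta_{a,k}=\dist(P_a\hat b,V_a^k)$. These distances do not change in the first case of Step~3. In the second case, let $\theta_a=\delta_{a,k}^2/\delta_{a,k-1}^2$ for row blocks and $\theta_a=1$ for column blocks.

For a row block, $\theta_a$ is the squared sine of the angle between the projections of $z_k$ and $\hat b$ onto $U_a^{k-1}$. As $E^T\hat b=0$, we have $\|E^Tz_k\|^2\le\theta_ap_a$ for every active block. With $q_a=p_a/(m_a\sqrt{d_a})>0$, inequality \eqref{eq:innov} becomes
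\[
\theta_aq_a\ge(1-2\varepsilon)(\mathcal Aq)_a .
\]
In particular, the distances stay positive.

Let $w$ be the unit Perron vector of $\mathcal A$. Apply Jensen's inequality with the weights $\mathcal A_{aa'}w_{a'}/(\|\mathcal A\|w_a)$. Since $\mathcal A$ is symmetric,
\[
\sum_aw_a^2\log\frac{(\mathcal Aq)_a}{\|\mathcal A\|q_a}\ \ge\ \sum_{a,a'}\frac{w_a\mathcal A_{aa'}w_{a'}}{\|\mathcal A\|}\log\frac{q_{a'}w_a}{q_aw_{a'}}\ =\ 0 .
\]
Choose $\varepsilon$ and $K$ so that $(1-2\varepsilon)\|\mathcal A\|\ge\rho$. Then $\sum_aw_a^2\log\theta_a\ge\log\rho$. In other words, the potential
\[
\Delta_k=\prod_{\text{row blocks }a}\delta_{a,k}^{\,2w_a^2}
\]
satisfies $\Delta_k\ge\rho\Delta_{k-1}$.

The graph is bipartite, so the exponents $2w_a^2$ sum to one. Since $\hat b$ has a uniform direction, $\Delta_0\ge\|\hat b\|/\sqrt{2K}$ with high probability. Therefore
\[
\|\hat b-HR_1\tilde x\|\ge\max_a\delta_{a,N+1}\ge\Delta_{N+1}\ge\rho^{N+1}\|\hat b\|/\sqrt{2K},
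\]
and \eqref{eq:err} completes the proof.
\end{proof}

\paragraph{Summarization}
When $m/n^2\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:stat} show that $\rho_*$ is exactly the infimum of the rates of stationary schemes. Neither a different sketch nor nondiagonal weights can improve on Algorithm~\ref{alg} within this class. Theorem~\ref{thm:adapt} limits what can be gained outside it.

\section{Evaluation of the rates}\label{sec:eval}

\begin{theorem}\label{thm:eval}
The rates in \eqref{eq:rates} have the following properties.
\begin{enumerate}
\item For every $\gamma\in(0,1)$, we have $\rho_\circ\le\rho_*<\sqrt\gamma$.
\item For every $\gamma\in(0,1)$, we have $\rho_*\le k_*$, where
\[
k_*=\left(\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}}\right)^{2}=0.9708\ldots,\qquad q=3-2\sqrt2 .
\]
As $\gamma\to1$, we have $\rho_*\to k_*$ and $\rho_\circ\to\sqrt8/3$. In particular, $\log\rho_\circ/\log\rho_*\to1.98\ldots$
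\item As $\gamma\to0$, both $\rho_\circ^2$ and $\rho_*^2$ equal $\gamma-\gamma^2/3+O(\gamma^{5/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $v\mapsto\cK_v$ is holomorphic. By Lemma~\ref{lem:ric} and the maximum principle, a closed holomorphic disc lies in $\cV$ whenever its boundary does.

\emph{Part 1.} For a $\rho$-disc, $z\mapsto\cK_{v_z}$ is bounded by one and vanishes at $\rho$. The Schwarz lemma gives $\rho_\circ=\|\cK_{v_0}\|\le\rho$.

For the strict inequality, start from the family $v=w/(1-tw)$ with $|w|\le\gamma^{-1/2}$. It takes the two required values at $w=1$ and $w=0$, and the pseudohyperbolic distance between these points is $\sqrt\gamma$. On the circle $|w|^2=1/\gamma$, the solution of \eqref{eq:ric} is $\pi=t/(\gamma-t^2)$, so $\pi(\gamma)=1/(1-\gamma)$.

We push this circle into $\cV$. Under a perturbation $\delta v$, the first variation of $\pi(\gamma)$ is
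\[
2\re\int_0^\gamma\delta v\,\overline{(v-\pi)}\exp\Bigl(\int_t^\gamma(4\pi-2\re v)\Bigr)dt
=P(w)\re\int_0^\gamma\frac{(\gamma-t^2)\,w\,\delta v}{(\gamma w-t)^2}\,dt,
\]
where $P(w)>0$ and we used $\bar w=1/(\gamma w)$. Take $\delta v=w(1-w)\chi(t)/(\gamma-t^2)$, which vanishes at $w=0$ and $w=1$. The last integral becomes $\int\chi\Psi$, where $\Psi(t)=w^2(1-w)/(\gamma w-t)^2$. On the circle,
\[
\re\bigl[\gamma^3\bigl(\Psi(0)+\tfrac12\Psi'(0)\bigr)\bigr]=\re\bigl[\gamma(1-w)+1/w-1\bigr]=\gamma-1<0 .
\]
Choose a bounded real $\chi$ for which $\int\chi\Psi$ approximates $\Psi(0)+\frac12\Psi'(0)$ uniformly on the circle. For small $\varepsilon>0$, the family $v+\varepsilon\,\delta v$ then maps the circle into the open set $\cV$. Hence it maps a slightly larger disc into $\cV$, and $\rho_*<\sqrt\gamma$.

\emph{Part 2.} Put $\tau=\log\frac1{1-t}$, $u=(1-t)v-\frac12$ and $\psi=(1-t)\pi-\frac12$. The condition $v\in\cV$ becomes
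\begin{equation}\label{eq:auto}
\frac{d\psi}{d\tau}=|u-\psi|^2+\psi^2-\frac14,\qquad\psi(0)=-\frac12,\qquad\psi(L)<\frac12 .
\end{equation}
The two required values are the constant functions $u=\pm\frac12$. The right side of the equation equals
\[
2\bigl(\psi-\tfrac12\re u\bigr)^2+J(u)-\tfrac14,\qquad J(u)=\tfrac12(\re u)^2+(\im u)^2 .
\]
Let $\mathcal O=\{J<1/4\}$. This is the ellipse with semiaxes $1/\sqrt2$ and $1/2$, and its foci are $\pm\frac12$.

If $u$ is a constant in $\mathcal O$, then $\psi$ cannot cross the level $\frac12\re u<\frac12$, so \eqref{eq:auto} holds for every $L$. Thus $\rho_*$ is at most the pseudohyperbolic distance between the foci in $\mathcal O$.

Conversely, \eqref{eq:auto} implies $\int_0^LJ(u)\,d\tau<1+L/4$. By convexity, the mean of $u$ over $[0,L]$ lies in $\sqrt{1+4/L}\,\mathcal O$. By the Schwarz--Pick lemma, $\rho_*$ is at least the distance between $\pm\frac12$ in this larger ellipse. The two bounds merge as $L\to\infty$.

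The conformal map of an ellipse with semiaxes $a>b$ onto the unit disc sends the foci to $\pm\sqrt{k_0}$, where $k_0$ is the modulus with nome $((a-b)/(a+b))^2$ \cite[Chapter VI]{Ne}. For $\mathcal O$ this nome is $q^2$. The distance is therefore $2\sqrt{k_0}/(1+k_0)$, which equals $k_*$ by Landen's transformation. The limit of $\rho_\circ$ follows from \eqref{eq:rates}, because the integral there diverges as $\rho_\circ^{-2}$ decreases to $9/8$.

\emph{Part 3.} From \eqref{eq:rates}, $\rho_\circ^{-2}=1/L+5/6+O(L)$. We construct a matching disc. Put $\sigma=\tau/L-\frac12$ and
\[
u=z-L\sigma\bigl(z^2-\tfrac14\bigr),
\]
so that $u=\pm\frac12$ at $z=\pm\frac12$. Suppose that $|z|^2=1/L+O(1)$ and $\arg z=\vartheta$. The equation in \eqref{eq:auto} first gives
\[
\psi=\sigma+2L\bigl(\tfrac14-\sigma^2\bigr)\re z+O(L).
\]
Substituting this back and integrating, we find
\begin{align*}
\frac{\psi(L)+\frac12}L
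&=|z|^2+\int_{-1/2}^{1/2}\Bigl[\sigma^2|1+e^{2i\vartheta}|^2-4\bigl(\tfrac14-\sigma^2\bigr)\cos^2\vartheta+\sigma^2-\tfrac14\Bigr]d\sigma+O(\sqrt L)\\
&=|z|^2-\tfrac13-\tfrac16\cos2\vartheta+O(\sqrt L).
\end{align*}
Now set $z=w+L^2w^3/12$ with $|w|=r$, where $r^2=1/L+1/3-C\sqrt L$. Then $|z|^2=r^2+\frac16\cos2\vartheta+O(L)$, so $\psi(L)<\frac12$ when $C$ is large enough. Hence the disc $|w|\le r$ maps into $\cV$.

The required values are taken at $w=\pm\bigl(\frac12+O(L^2)\bigr)$. Their pseudohyperbolic distance gives
\[
\rho_*^{-2}\ge r^2+\tfrac12+O(L)=\frac1L+\frac56-O(\sqrt L).
\]
Combining this with Part~1 and $1/L=1/\gamma-1/2+O(\gamma)$ finishes the proof.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Row extraction}

The experiments of \cite{FGL} take $l$ rows of matrices with random left singular vectors. Suppose that these vectors are Haar distributed, independently of the other factors, and that $m/n^2\to\infty$. By \cite{Ji}, any $l$ distinct rows of $A$ chosen independently of $A$ and scaled by $\sqrt{m/l}$ are within $o(1)$ in total variation of a Gaussian sketch, given $A^TA$. Theorem~\ref{thm:upper} therefore holds on these inputs with plain row extraction. With the power weights, the iteration achieves every rate above $k_*$ at every fixed sampling rate $l/n>1$. The constant in \eqref{eq:rate} still depends on the sampling rate.

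\subsection{Choice of the sampling rate}

The sampling rates recommended in \cite{FGL} range from $1.5$ to $2$. At $l=2n$, equation \eqref{eq:rates} gives $\rho_\circ=0.654\ldots$, while $\sqrt\gamma=0.707\ldots$ So the heavy ball method is not optimal at this sampling rate. However, in the setting of Theorem~\ref{thm:adapt} and in the limit of high accuracy, no algorithm can save more than $19\%$ of its products. Large savings occur for nearly square sketches, where $\log\rho_*/\log\sqrt\gamma\to\infty$.

\end{document}
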